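# Noisy Neural Networks without Weak Ergodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Siegelmann, Roitershtein and Ben-Hur showed that weakly ergodic Markov computational systems recognize only definite languages. Weak ergodicity requires every long input to erase every initial condition. We replace it by two consequences which together are strictly weaker: *contiguity*, meaning that no letter is read with certainty, and *steerability*, meaning that any two input histories can be brought together by some continuations. For systems that accept by a final set with a positive margin, these imply definiteness. Over a finite alphabet, contiguity alone confines such systems to *junta languages*, in which membership at each length depends on boundedly many positions, and all junta languages occur. We apply this to recurrent networks with a finite alphabet, additive input, Gaussian noise and an arbitrary, possibly unbounded, activation. If such a network recognizes a non-definite language with error below 1/3, its state tends to infinity almost surely on every input stream.

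## 1 Introduction

Noise severely limits what a recurrent network can remember. A language $L\subseteq\Sigma^*$ is *definite* if, for some $r$, the last $r$ letters of a word decide its membership in $L$. Maass and Sontag [7] proved that networks with a bounded activation and Gaussian-like noise recognize only definite languages. Under a different noise model, Maass and Orponen [6] obtained the regular languages as an upper bound.

The underlying principle goes back to Rabin [10] for finite probabilistic automata and to Paz [9] for countable ones. Siegelmann, Roitershtein and Ben-Hur [12, Theorem 2] extended it to Markov operators on an arbitrary measurable space: a weakly ergodic system recognizes only definite languages. The sequel [1] proves regularity for quasi-compact systems, and keeps weak ergodicity as its condition for definiteness. A variant for finite automata is used in [2] to obtain decidability results. We know of no weaker published condition for definiteness on general state spaces. Weak ergodicity is a strong demand, however. It fails for a network of two ReLU neurons, and even for the linear neuron $X_t=X_{t-1}/2+w_t+\xi_t$ with Gaussian noise.

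In this paper we show that uniform forgetting is not needed. Theorem 1 contains the theorem of [12] as a special case. For acceptance by a final set, it derives definiteness from contiguity and steerability. Neither hypothesis can be dropped, and the numerical threshold in the first is sharp. For finite alphabets it also identifies exactly what contiguous systems with a final set can recognize when they are not steerable.

We then give two conditions on transition probabilities, over a finite alphabet, under which the behavior on a *single* input stream forces definiteness. The first is a tightness condition and works for any margin. The second asks only for infinitely many returns to a suitable set, with positive probability. It needs contiguity without delay and error below 1/3. For networks whose input has a bounded effect and whose noise density is positive almost everywhere, these results remove the boundedness assumption of [7].

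Several ingredients come from elsewhere. The term contiguity is Le Cam's [5], and the inequality we use for it is that of approximate differential privacy [3]. Reischuk and Schmeltz [11] and Gács and Gál [4] showed that reliably computing a function of sensitivity $s$ takes order $s\log s$ nonadaptive noisy readings. So one independent noisy reading per bit allows only bounded sensitivity, and Lemma 2 is a version of this fact for general Markov operators. We pass from sensitivity to juntas by a theorem of Simon [13]. Steerability is a relative of synchronization in automata theory, and our restart sets are relatives of the small sets of Markov chain theory [8].

## 2 Markov Computational Systems

We use the model of [12]. Let $\Sigma$ be an alphabet and $(\Omega,\mathcal B)$ a measurable space. Let $\mathcal P$ be the set of probability measures on it. A *Markov operator* is a bounded linear operator on the finite signed measures, normed by $\|\mu\|_1=|\mu|(\Omega)$, that maps $\mathcal P$ into itself. It preserves positivity and does not increase the norm. We write $\mu(h)=\int h\,d\mu$.

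A *Markov computational system* (MCS) $\mathcal M$ consists of Markov operators $P_a$, $a\in\Sigma$, an initial distribution $\mu_0$, and sets $\mathcal A,\mathcal R\subseteq\mathcal P$ at distance $\rho>0$. For $w=w_1\dots w_n$ put $P_w=P_{w_n}\cdots P_{w_1}$. The system *recognizes* $L$ if $P_w\mu_0\in\mathcal A$ for $w\in L$ and $P_w\mu_0\in\mathcal R$ for $w\notin L$. Throughout, $f$ is the indicator function of $L$. As in Rabin's argument, contraction gives

$$\|P_u\mu_0-P_v\mu_0\|_1<\rho\quad\Longrightarrow\quad f(uy)=f(vy)\ \text{ for all }y\in\Sigma^*.\tag{1}$$

The system is *weakly ergodic* if $\|P_w\mu-P_w\nu\|_1\to0$ as $|w|\to\infty$, uniformly in $w$ and in $\mu,\nu\in\mathcal P$.

**Definition 2.1** A set $F\in\mathcal B$ is a *final set with margin* $\gamma>0$ if $\mu(F)-\nu(F)\ge\gamma$ for all $\mu\in\mathcal A$, $\nu\in\mathcal R$. It has *error* $\varepsilon<1/2$ if $\mu(F)\ge1-\varepsilon$ and $\nu(F)\le\varepsilon$ for all such $\mu,\nu$. We put $g(w)=P_w\mu_0(F)$.

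This is the isolated cut-point convention used in [6, 7, 10].

**Definition 2.2** A position is *sensitive* in $w$ if some change of the letter there changes $f(w)$. It is *relevant for length $n$* if it is sensitive in some word of length $n$. Let $I_n$ be the set of these positions. We call $L$ a *junta language* if $\sup_n|I_n|<\infty$.

The letters in the positions $I_n$ determine $f$ on $\Sigma^n$, since the other letters can be changed one at a time. Definite languages are junta languages. So is the set of binary words beginning with 1. The set of binary words containing a 1 is not.

## 3 Contiguous MCS

For $\lambda,\lambda'\in\mathcal P$ write $\lambda'\preceq_{C,\alpha}\lambda$ if $\lambda'(A)\le C\lambda(A)+\alpha$ for all $A\in\mathcal B$.

**Definition 3.1** An MCS is *$\alpha$-contiguous*, with constant $C\ge1$ and delay $r\ge0$, if
$$P_{bw}\mu\preceq_{C,\alpha}P_{aw}\mu\qquad\text{for all }a,b\in\Sigma,\ w\in\Sigma^r,\ \mu\in\mathcal P.$$
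It is *contiguous* if it is $\alpha$-contiguous for every $\alpha>0$, with $C$ and $r$ allowed to depend on $\alpha$.

A contiguous system need not forget anything. For instance, it may store a noisy copy of its entire input.

**Definition 3.2** An MCS is *steerable* if for every $\ell$ there is $m(\ell)\ge1$ with the following property. For any words $u,v$ of length at most $\ell$, there are $z,z'\in\Sigma^{m(\ell)}$ with $\|P_{uz}\mu_0-P_{vz'}\mu_0\|_1<\rho$.

The words $z,z'$ may differ, and may depend on $u$ and $v$. Appending a common suffix preserves the inequality. So for finite $\Sigma$ it is enough to find two words $z,z'$ of equal length for each pair $u,v$ separately.

**Theorem 1** *Let $\mathcal M$ recognize $L$, and assume one of the following:*

- *(H1) $\mathcal M$ has a final set with margin $\gamma$, and is $\alpha$-contiguous for some $\alpha<\gamma$;*
- *(H2) $\mathcal M$ is $\alpha$-contiguous with constant $C=1$ for some $\alpha<\rho/2$.*

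*Then:*

*(a) If $\mathcal M$ is steerable, $L$ is definite.*

*(b) If $\Sigma$ is finite, $L$ is a junta language, whether or not $\mathcal M$ is steerable.*

A weakly ergodic system is contiguous with $C=1$. It is also steerable, with $z=z'$ any sufficiently long word. Thus Theorem 2 of [12] follows from (a) under (H2). The substance of the theorem lies in (H1), where $C$ is arbitrary. The proof uses three lemmas.

**Lemma 1** *Let $\lambda'\preceq_{C,\alpha}\lambda$ and let $h:\Omega\to[0,1]$ be measurable. For $c\in[0,1]$ and $\theta>0$,*
$$\lambda'(h)\le C\lambda(h)+\alpha,\tag{2}$$
$$\lambda'(h)-c\le\alpha+\theta+\frac{C}{4\theta}\,\lambda\big((h-c)^2\big),\tag{3}$$
$$|\lambda'(h)-\lambda(h)|\le\alpha+\sqrt{C\operatorname{Var}_\lambda h}.\tag{4}$$

*Proof.* Integrating over the level sets of $h$ gives (2). The function $h_1=(h-c-\theta)_+$ takes values in $[0,1]$, and satisfies $h-c\le\theta+h_1$ and $h_1\le(h-c)^2/(4\theta)$. Applying (2) to $h_1$ gives (3). For (4), take $c=\lambda(h)$, optimize over $\theta$, and repeat with $1-h$. ∎

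**Lemma 2** *Under (H1) or (H2) there is an integer $s$ such that every word has at most $s$ sensitive positions. Under (H1), their number is at most*
$$r+\frac{(r+1)C}{4(\gamma-\alpha)^2}.$$

*Proof.* Under (H2), changing a letter that is followed by at least $r$ letters moves the final distribution by at most $2\alpha<\rho$. So $s=r$ works.

Assume (H1), and fix $w$ of length $n$. The operators need not come from kernels, so we first construct adjoints. Let $\Sigma_0$ consist of the letters of $w$ and one witnessing letter for each sensitive position. Put $q=|\Sigma_0|$ and
$$\nu=\sum_{v\in\Sigma_0^*}(2q)^{-|v|}P_v\mu_0 .$$
This is a finite measure, and $P_a\nu\le2q\nu$ for $a\in\Sigma_0$. By positivity and continuity, $P_a$ preserves the space $L^1(\nu)$ of measures absolutely continuous with respect to $\nu$. For $v\in\Sigma_0^*$, let $U_v$ be the adjoint of $P_v$ on $L^\infty(\nu)$. It is positive and fixes constants. Expanding $U_v((h-c)^2)\ge0$ for rational $c$ shows that $U_v(h^2)\ge(U_vh)^2$ almost everywhere.

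Set
$$\mu_t=P_{w_1\dots w_t}\mu_0,\qquad h_t=U_{w_{t+1}\dots w_n}1_F,\qquad e_t=\mu_t(h_t^2).$$
The sequence $e_t$ is nondecreasing, and $e_n-e_0\le g(w)-g(w)^2\le1/4$.

Let $i\le n-r$ be sensitive. Let $U$ be the adjoint for the block $w_i\dots w_{i+r}$, and $U'$ the adjoint for this block with its first letter replaced by the witness. Put $h=h_{i+r}$. Apply (3) to the two images of an arbitrary probability measure in $L^1(\nu)$. This gives, almost everywhere,
$$U'h-c\le\alpha+\theta+\frac C{4\theta}\big(U(h^2)-2c\,Uh+c^2\big).$$
Off one null set this holds for all rational $c\in[0,1]$ and $\theta>0$, and hence for all real ones. At each point, take $c=Uh$ and optimize over $\theta$. Doing the same for $1-h$, we obtain
$$|U'h-Uh|\le\alpha+\sqrt{CV},\qquad V=U(h^2)-(Uh)^2 .$$
The two acceptance probabilities differ by at least $\gamma$, so
$$\gamma\le|\mu_{i-1}(U'h-Uh)|\le\alpha+\sqrt{C\mu_{i-1}(V)}=\alpha+\sqrt{C(e_{i+r}-e_{i-1})}.$$
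Thus $e_{i+r}-e_{i-1}\ge(\gamma-\alpha)^2/C$. For $i$ in one residue class modulo $r+1$, the blocks are disjoint and these increments sum to at most $1/4$. Adding over the classes, and counting the last $r$ positions separately, gives the bound. ∎

Simon's theorem [13] (see also [14]) states the following. If a Boolean function of finitely many bits has at most $s$ sensitive bits at every input, then it depends on at most $s4^s$ bits. Call a set of positions *free* in $w$ if no overwriting of these positions changes $f(w)$.

**Lemma 3** *Suppose that every word has at most $s$ sensitive positions, and put $J=s4^s$. In any word, all but at most $J$ members of a family of disjoint sets of positions are free. If $\Sigma$ is finite, $L$ is a junta language.*

*Proof.* For each member that is not free, fix an overwriting that changes $f(w)$. Attach a bit to each of its positions, selecting the old or the new letter. Then $f$ induces a Boolean function with at most $s$ sensitive bits at every input. It depends on at least one bit from each such member. Simon's theorem gives the first claim.

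For the second, encode letters by a surjection $\{0,1\}^b\to\Sigma$. On each length, $f$ becomes a Boolean function with at most $bs$ sensitive bits at every input. Each relevant position contains a bit on which this function depends. Hence $|I_n|\le bs\,4^{bs}$. ∎

*Proof of Theorem 1.* Part (b) follows from Lemmas 2 and 3. For (a), put
$$\ell_0=m(1)+1,\qquad \ell_{j+1}=\ell_j+m(\ell_j),\qquad R=\ell_{2J+1}.$$

We first show that the first $\ell_0$ letters of a word of length at least $R$ do not affect $f$. Take two words of the same length $n\ge R$ that agree beyond position $\ell_0$. By Lemma 3, one of the $2J+1$ intervals $(\ell_j,\ell_{j+1}]$, $0\le j\le2J$, is free in both. Write the words as $uxy$ and $vxy$, where $x$ occupies this interval. Let $z,z'\in\Sigma^{m(\ell_j)}$ steer $u$ and $v$ together. By freeness and (1),
$$f(uxy)=f(uzy)=f(vz'y)=f(vxy).$$

Now let $|xy|\ge R$ with $|x|=m(1)$, and let $a$ be a letter. Choose $z,z'\in\Sigma^{m(1)}$ that steer $a$ and the empty word together. By the preceding paragraph and (1),
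$$f(axy)=f(azy)=f(z'y)=f(xy).$$
So deleting the first letter of a word longer than $R$ does not change $f$. The last $R$ letters therefore decide membership. ∎

## 4 Conditions on the Transition Probabilities

In this section $\Sigma$ is finite, and the operators come from transition probability functions (TPF): $P_a\mu(A)=\int P_a(x,A)\,\mu(dx)$. A word, or an infinite *stream* $\omega=\omega_1\omega_2\dots$, then defines a Markov chain $X_0,X_1,\dots$ with $X_0\sim\mu_0$.

**Definition 4.1** A set $K\in\mathcal B$ is a *restart set* if for every nonempty word $u$ and every $\alpha>0$ there is $C\ge 1$ such that
$$P_u\mu_0\preceq_{C,\alpha}P_a(x,\cdot)\qquad\text{for all }x\in K,\ a\in\Sigma.$$

For the networks of Section 5, every bounded Borel set is a restart set. Our first condition gives steerability by the usual overlap argument.

**Theorem 2** *Let $\mathcal M$ satisfy (H1) or (H2) and recognize $L$. Suppose that there is a stream $\omega$ on which, for every $\eta>0$, some restart set $K$ satisfies $\limsup_t\operatorname{Prob}(X_t\in K)>1-\eta$. Then $\mathcal M$ is steerable and $L$ is definite.*

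*Proof.* Let $\mu_t$ be the law of $X_t$. Choose $t_0$ such that $\mu_{t_0}$ gives positive mass to a restart set. If $\mu_{t_0+1}(A)=0$, then $P_{\omega_{t_0+1}}(x,A)=0$ for some $x$ in that set. Hence $P_u\mu_0\ll\mu_{t_0+1}$ for every nonempty $u$.

Fix words $u,v$. By appending a common letter we may assume both are nonempty. For $t>t_0$, let $\lambda_t,\lambda'_t$ be the images of $P_u\mu_0,P_v\mu_0$ under the input $\omega_{t_0+2}\dots\omega_t$. The numbers $d_t=\frac12\|\lambda_t-\lambda_t'\|_1$ decrease to a limit $d$. By Theorem 1 it is enough to show that $d=0$.

Suppose $d>0$. By absolute continuity and (2), there is $C_1$ such that $\lambda_t,\lambda'_t\preceq_{C_1,d/4}\mu_t$ for all $t>t_0$. Choose a restart set $K$ with $\mu_t(K^c)\le d/(4C_1)$ for infinitely many $t$. At such a time $\lambda_t(K^c)$ and $\lambda'_t(K^c)$ are at most $d/2$. So the positive and negative parts of $\lambda_t-\lambda_t'$ each have mass at least $d/2$ in $K$. Therefore
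$$\lambda_t-\lambda'_t=\tfrac d2(\pi-\pi')+\zeta,\qquad\|\zeta\|_1=2d_t-d,$$
where $\pi,\pi'$ are probability measures on $K$.

Let $C$ be the restart constant of $K$ for a fixed letter $b$ and $\alpha=1/4$. For any $A$, one of $A,A^c$ has $P_b\mu_0$-measure at least $1/2$. That set has measure at least $1/(4C)$ under both $P_a\pi$ and $P_a\pi'$, for every letter $a$. Hence $\frac12\|P_a\pi-P_a\pi'\|_1\le1-1/(4C)$, and so $d_{t+1}\le d_t-d/(8C)$. This cannot happen infinitely often. ∎

The second condition is only recurrence with positive probability, on a stream that need not be periodic. We do not derive steerability from it, and argue directly on the language.

**Theorem 3** *Let $\mathcal M$ recognize $L$ by a final set with error $\varepsilon<1/3$. Suppose that for every $\alpha>0$ there is $C$ with $P_b(x,\cdot)\preceq_{C,\alpha}P_a(x,\cdot)$ for all $x,a,b$. If, on some stream, the chain visits a restart set $K$ infinitely often with positive probability, then $L$ is definite.*

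We assume these hypotheses for the rest of the section. The system is contiguous with delay zero, so Theorem 1(b) gives $k$ with $|I_n|\le k$ for all $n$.

**Lemma 4** *For every $\ell$ and $\alpha>0$ there is $C$ with the following property. Let $v'$ arise from a nonempty word $v$ by replacing the first letter with a nonempty word of length at most $\ell$, and changing at most $k$ other letters. Then $P_{v'}\mu_0\preceq_{C,\alpha}P_v(x,\cdot)$ for all $x\in K$.*

*Proof.* By (2), the relation $\preceq_{C,\alpha}$ is preserved when a TPF is applied to both sides. So the restart property handles the first letter, and contiguity handles each changed letter, with constants independent of $v$ and $x$. Moreover,
$$\lambda''\preceq_{C_1,\alpha_1}\lambda'\preceq_{C_2,\alpha_2}\lambda\quad\Longrightarrow\quad\lambda''\preceq_{C_1C_2,\ \alpha_1+C_1\alpha_2}\lambda .$$
Chain the at most $k+1$ comparisons, choosing the $\alpha_j$ successively small enough. ∎

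Call the letter in position $t+1$ *exposed* in a run if $X_t\in K$.

**Lemma 5** *For all positive integers $\ell,H,B$ and all $\eta>0$, there is a word $z$, divided into $H$ consecutive blocks, with the following property. For every nonempty $u$ with $|u|\le\ell$, in the run on $uz$, with probability at least $1-\eta$ every block has at least $B$ exposed letters.*

*Proof.* Let $\omega$ be the stream of Theorem 3. Let $p_t(x)$ be the probability of infinitely many visits to $K$, starting from $x$ with input $\omega_{t+1}\omega_{t+2}\dots$. By Lévy's zero-one law, $p_t(X_t)\to1$ almost surely on the event of infinitely many visits. So there are $t$ and $x\in K$ with $p_t(x)$ arbitrarily close to 1.

Take $C$ from Definition 4.1 for $\alpha=\eta/4$, valid for the finitely many words $u$. By (2),
$$\int(1-p_{t+1})\,dP_u\mu_0\le C(1-p_t(x))+\eta/4,$$
and we choose $t,x$ so that this is at most $\eta/2$. Then, on each stream $u\,\omega_{t+2}\omega_{t+3}\dots$, infinitely many letters are exposed with probability at least $1-\eta/2$. Cut $H$ successive blocks from $\omega_{t+2}\omega_{t+3}\dots$. Make each so long that, for every $u$, the probability of having infinitely many exposed letters overall but fewer than $B$ in this block is at most $\eta/(2H)$. ∎

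The next lemma is the key step: the system cannot detect the insertion of a letter into such a word.

**Lemma 6** *For every $\ell\ge1$ there is a nonempty word $z$ with the following property. For all $u,u'\in\Sigma^\ell$ and $y\in\Sigma^*$, there is a word $z'$ of length $|z|+1$ with*
$$f(uz'y)=f(uzy),\qquad f(u'z'y)=f(u'zy).$$

*Proof.* Choose $\eta>0$ with $7\eta<1-3\varepsilon$. Take $C$ from Lemma 4, for replacement words of length at most 2 and $\alpha=\eta$. Put $\theta=\eta^2/C$. Take $z$ from Lemma 5, with $H\ge1/(2\theta\eta)$ and $B\ge1/(4\theta\eta)$.

For a word $w$, let $M_t$ be the conditional probability of ending in $F$, given $X_0,\dots,X_t$. This is a martingale with mean $g(w)$, and its squared increments have total expectation at most $1/4$. Apply this to $uzy$ and $u'zy$. Some block of $z$, occupying positions $n_0+1,\dots,n_1$, satisfies
$$E(M_{n_1}-M_{n_0})^2\le\frac1{2H}\tag{5}$$
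for both words. Form $z'$ by inserting a letter $a$ after this block. We treat $w=uzy$ and $w'=uz'y$; the argument for $u'$ is identical.

Let $y_1$ be the part of $w$ after position $n_1$. Use the same chain for $w$ and $w'$ up to time $n_1$, and denote their martingales by $M$ and $M'$. For $n_0\le t<n_1$ put
$$V_t=E\big[(M_{n_1}-M_t)^2\mid X_t\big],\qquad V'_t=E\big[(M'_{t+1}-M'_t)^2\mid X_t\big],$$
and put $V_{n_1}=0$. Let $\tau$ be the first $t\in[n_0,n_1)$ with $X_t\in K$ and $V_t'\le\theta$. If there is none, let $\tau=n_1$.

Since $E\sum_tV'_t\le1/4$, the probability that $B$ or more of the $V'_t$ exceed $\theta$ is at most $1/(4B\theta)\le\eta$. With Lemma 5 this gives $\operatorname{Prob}(\tau=n_1)\le2\eta$. Optional stopping and (5) give $EV_\tau\le1/(2H)$, so $\operatorname{Prob}(V_\tau>\theta)\le\eta$. Hence, with probability at least $1-3\eta$,
$$\tau<n_1,\qquad X_\tau\in K,\qquad V_\tau\le\theta,\qquad V'_\tau\le\theta.\tag{6}$$

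Suppose that (6) holds, and let $v=w_{\tau+1}\dots w_{n_1}$. Compare $P_{v_1}\mu_0$ with $P_{v_1}(X_\tau,\cdot)$ by Lemma 4. Apply (4) to the probability of acceptance on the rest of $w'$, whose variance under the second measure is $V'_\tau$. This gives
$$|g(vay_1)-M'_\tau|\le\eta+\sqrt{C\theta}=2\eta.\tag{7}$$

Next, let $v'$ be the word of length $|v|+1$ that agrees with $va$ in the positions relevant for length $|vay_1|$, and with $av$ elsewhere. Then $f(v'y_1)=f(vay_1)$, so
$$|g(v'y_1)-g(vay_1)|\le\varepsilon.\tag{8}$$
The word $v'$ arises from $v$ by replacing the first letter with two letters and changing at most $k$ others. By Lemma 4, $P_{v'}\mu_0\preceq_{C,\eta}P_v(X_\tau,\cdot)$. Apply (4) to $P_{y_1}(\cdot,F)$, whose variance under the second measure is $V_\tau$. This gives
$$|g(v'y_1)-M_\tau|\le2\eta.\tag{9}$$

By (7)–(9), $|M_\tau-M'_\tau|\le\varepsilon+4\eta$ on the event (6). Optional stopping now yields
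$$|g(w)-g(w')|=|E(M_\tau-M'_\tau)|\le\varepsilon+7\eta<1-2\varepsilon.$$
Hence $f(w)=f(w')$. ∎

*Proof of Theorem 3.* Let $z^{(\ell)}$ be the word given by Lemma 6.

*Step 1: each position is eventually relevant or eventually irrelevant.* Fix $i$, and put $\ell_0=i$ and $\ell_{j+1}=\ell_j+|z^{(\ell_j)}|$. Suppose that $n\ge\ell_{k+1}$ and $i\in I_n$. One of the $k+1$ intervals $(\ell_j,\ell_{j+1}]$, $0\le j\le k$, misses $I_n$. Take two words of length $n$ that differ only at $i$ and have different values of $f$. Overwrite this interval in both by $z^{(\ell_j)}$, which leaves the values unchanged. Lemma 6 then gives such a pair of length $n+1$. So $i\in I_{n+1}$.

Let $I$ be the set of positions that are relevant for all large lengths. Then $|I|\le k$, and each position outside $I$ is irrelevant for all large lengths.

*Step 2: $I$ is empty.* Suppose not, and let $\ell=\max I$. Take $C$ from Lemma 4 for this $\ell$ and $\alpha=1/12$. Fix a letter $a$ and an integer $B$. By Lemma 5 there is $z$ such that, in the run on $az$, the expected number of exposed letters of $z$ is at least $B/2$. Choose $n$ so large that, for every length at least $n$, position $\ell$ is relevant and positions $\ell+1,\dots,\ell+|z|$ are not. Let $w=azy$, where $y$ is uniform in $\Sigma^n$.

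Fix $1\le t\le|z|$, and let $v$ be the part of $w$ after position $t+1$. Consider the words $uv$ with $u\in\Sigma^\ell$. Their relevant positions lie in $u$ or in $y$, and include $\ell$. With probability at least $|\Sigma|^{-k}$, the word $y$ agrees with a fixed witness for the relevance of $\ell$ in all the relevant positions that $y$ occupies. In that case there are $u,u'\in\Sigma^\ell$ with
$$|g(uv)-g(u'v)|\ge1-2\varepsilon>1/3.$$
For $x\in K$, let $V$ be the variance of $P_v(\cdot,F)$ under $P_{w_{t+1}}(x,\cdot)$. By Lemma 4 and (4), both $g(uv)$ and $g(u'v)$ lie within $1/12+\sqrt{CV}$ of $P_{w_{t+1}v}(x,F)$. Hence $V\ge1/(144C)$.

This $V$ is the conditional variance of $M_{t+1}-M_t$ given $X_t=x$. The law of $X_t$ does not depend on $y$. Summing over $t$ and averaging over $y$, we get
$$\frac14\ \ge\ |\Sigma|^{-k}\cdot\frac B2\cdot\frac1{144C}.$$
Since $C$ does not depend on $B$, this fails for large $B$.

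*Step 3: conclusion.* Let $z=z^{(1)}$. By Steps 1 and 2, the first $|z|+2$ positions are irrelevant for all large lengths. Let $xy$ be a sufficiently long word with $|x|=|z|+1$, and let $a$ be a letter. Lemma 6 with $u=u'=a$ gives $z'$ such that
$$f(axy)=f(az'y)=f(azy)=f(xy).$$
So the first letter of every sufficiently long word can be deleted, and $L$ is definite. ∎

We do not know whether the constant 1/3 is necessary. We also make no claim that the stability theorem of [12] survives under our weaker hypotheses.

## 5 Examples of Contiguous Systems

### 1. Networks with Arbitrary Activation

Let $\Sigma$ be finite and $\Omega=\mathbb R^d$. Consider
$$X_t=\sigma\big(G(X_{t-1},w_t)+\xi_t\big),\tag{10}$$
under the following assumptions:

- $\sigma:\mathbb R^d\to\mathbb R^d$ is any Borel map;
- each $G(\cdot,a)$ is Borel and bounded on bounded sets;
- $\Delta=\sup_{x,a,b}|G(x,a)-G(x,b)|$ is finite;
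- the $\xi_t$ are independent of each other and of $X_0$, with a common density $\varphi$ that is positive almost everywhere.

The choice $G(x,a)=Wx+c_a$ gives the usual recurrent network, with any weights and any activation, including ReLU. Noise added after a Lipschitz activation $\sigma_0$ is covered by taking $\sigma$ to be the identity and $G(x,a)=\sigma_0(Wx+c_a)$.

**Theorem 4** *Let a network (10) recognize $L$ by a final set with positive margin.*

*(a) $L$ is a junta language.*

*(b) If $L$ is not definite, then on every stream there is $\eta>0$ such that $\limsup_t\operatorname{Prob}(|X_t|\le R)\le1-\eta$ for all $R$.*

*(c) If $L$ is not definite and the error is below 1/3, then $|X_t|\to\infty$ almost surely on every stream.*

*Proof.* Let $\varphi_z$ be the law of $z+\xi_1$. Let $\lambda\in\mathcal P$ have a density $p$, and let $Z\subset\mathbb R^d$ be compact. The integral
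$$\int\big(p(y)-C\varphi(y-z)\big)_+\,dy$$
is continuous in $z$. It decreases to zero as $C\to\infty$, because $\varphi>0$ almost everywhere. By Dini's theorem, for each $\alpha>0$ there is $C$ with
$$\lambda\preceq_{C,\alpha}\varphi_z\qquad\text{for all }z\in Z.\tag{11}$$

First take $\lambda=\varphi_0$, let $Z$ be the closed ball of radius $\Delta$, and put $z=G(x,a)-G(x,b)$. Pushing (11) forward by $y\mapsto\sigma(G(x,b)+y)$ gives $P_b(x,\cdot)\preceq_{C,\alpha}P_a(x,\cdot)$, uniformly in $x,a,b$. So the network is contiguous with delay zero, and Theorem 1(b) gives (a).

Next, for nonempty $u$, the measure $P_u\mu_0$ is the image under $\sigma$ of an absolutely continuous measure $\lambda$. If $K$ is a bounded Borel set, apply (11) with $Z$ the closure of $G(K\times\Sigma)$ and push forward by $\sigma$. This shows that $K$ is a restart set. Theorem 2 now gives (b).

Finally, suppose that $|X_t|$ does not tend to infinity almost surely on some stream. Then some ball is visited infinitely often with positive probability, and Theorem 3 gives (c). ∎

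In particular, no network (10) recognizes parity, or the binary words containing a 1, by a final set with positive margin. For isotropic Gaussian noise, the constant $C$ in the proof of (a) depends only on $\alpha$ and on the ratio of $\Delta$ to the standard deviation. The bound on $|I_n|$ is then independent of the number of neurons, the recurrent weights and the activation.

### 2. A Network That Is Not Weakly Ergodic

Take two ReLU neurons, started at the origin, with independent standard Gaussian noise and input weights $c_0=-1$, $c_1=1$:
$$X^1_t=(X^1_{t-1}-X^2_{t-1}+c_{w_t}+\xi^1_t)_+,\qquad X^2_t=(X^2_{t-1}-X^1_{t-1}+c_{w_t}+\xi^2_t)_+ .$$

On the stream $111\dots$, start instead from $(R,0)$. With probability tending to 1 as $R\to\infty$, the inequalities
$$R+t+\sum_{j\le t}\xi^1_j\ge\frac{R+t}2\ge1+\xi^2_{t+1}$$
hold for all $t\ge0$. On this event the second neuron stays at zero and the first tends to infinity. From $(0,R)$ the roles are reversed. So the network can hold a bit forever, and it is not weakly ergodic. From the origin it also escapes to infinity with positive probability. Its reachable distributions are therefore not totally bounded, and the quasi-compactness theorem of [1] does not apply either.

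On the stream $000\dots$, each coordinate is dominated by a reflected random walk with drift $-1$, so the state is bounded in probability. By Theorem 2 the network is steerable, and every language that it recognizes by a final set with positive margin is definite.

### 3. The Staircase Neuron

Theorems 1(b) and 4(a) are exact.

**Theorem 5** *For every junta language over a finite alphabet and every $\varepsilon\in(0,1/2)$, some network (10) with one neuron and Gaussian noise recognizes the language by a final set with error $\varepsilon$.*

*Proof.* Let $\Sigma=\{1,\dots,q\}$, $D=q+2$ and $|I_n|\le k$ for all $n$. Take $\sigma(y)=\lfloor y+1/2\rfloor$, $X_0=1$ and
$$X_t=\sigma(DX_{t-1}+w_t+\xi_t)=DX_{t-1}+w_t+e_t,\qquad e_t=\sigma(\xi_t).$$
The number $\kappa=E|e_t|$ tends to zero with the variance of the noise. For $0\le i<n$,
$$\frac{X_n}{D^{n-i}}=X_i+\sum_{t=i+1}^nD^{i-t}w_t+\sum_{t=i+1}^nD^{i-t}e_t .$$
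The first sum lies in $[1/D,\,1-1/D]$. By Markov's inequality, the second has modulus below $1/D$ except with probability $\kappa D/(D-1)\le2\kappa$. Outside that event $\lfloor X_n/D^{n-i}\rfloor=X_i$, and this also holds trivially for $i=n$.

For $i=0$, this says that $X_n$ has exactly $n+1$ digits in base $D$. For $i\ge1$, the digit of weight $D^{n-i}$ is $X_i\bmod D$. This equals $w_i$ unless $e_i\ne0$, an event of probability at most $\kappa$.

Let $F$ consist of the positive integers whose expansion $d_0d_1\dots d_n$ agrees, in the positions $I_n$, with some word of $L\cap\Sigma^n$. The error is at most $(3k+2)\kappa$, which is below $\varepsilon$ for small variance. ∎

Since the binary words beginning with 1 form a junta language that is not definite, steerability cannot be dropped from Theorem 1(a). The same digit estimates put the distributions reached by any two distinct words at distance at least $2-20\kappa$. With unrestricted sets $\mathcal A,\mathcal R$, this contiguous neuron would thus recognize every language. So part (b) needs the final set in (H1).

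### 4. A Two-State Automaton at the Threshold

Let $\Omega=\Sigma=\{0,1\}$, start in state 0, and fix $0<\gamma<1$. The letter 0 leaves the state unchanged. The letter 1 moves state 0 to state 1 with probability $\gamma$, and state 1 is absorbing. Put $\mathcal A=\{\mu:\mu(\{1\})\ge\gamma\}$ and $\mathcal R=\{\mu_0\}$, so that $\{1\}$ is a final set with margin $\gamma$ and $\rho=2\gamma$.

This system is $\gamma$-contiguous with $C=1$ and delay zero. It is steerable by long runs of 1's. Yet it recognizes the words containing a 1, a language that is neither definite nor a junta language. So contiguity cannot be dropped from Theorem 1, and neither of the strict inequalities $\alpha<\gamma$ and $\alpha<\rho/2$ can be relaxed to allow equality.
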